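\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\M}{\mathcal{M}}
\newcommand{\Su}{\mathcal{S}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Prob}{P}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\out}{out}

\title{\Large\bf The Privacy Cost of Omitting Records:\\
Short Proofs of the Suppression Theorems in Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deleting records before running a differentially private mechanism changes its
privacy parameters. Miranda-Pascual, Parra-Arnau, and Strufe bound this change
in their suppression theorem, and they make the bound explicit for the deletion
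of outliers through a long, computer-assisted optimization. In this paper, we
give short and self-contained proofs of both results. The suppression theorem,
including its general form, is read off a single averaged group-privacy
inequality. The outlier bound follows from the reverse triangle inequality and
one tangent line. Our proof uses no numerical computation, so it also removes
the error term of that bound and establishes it for all parameter values, as its
authors conjectured.
\end{abstract}

\section{Introduction}

Differential privacy (DP)~\cite{DMNS,DR} limits how much the output of a
mechanism $\M$ may depend on any one record. If $\M$ sees only the records
retained by a \emph{suppression algorithm} $\Su$, two effects compete. A record
gains protection because it may be deleted, and it loses protection because its
presence may influence which other records are deleted.

Miranda-Pascual et~al.~\cite{MPS} quantify this competition. Their main theorem,
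the \emph{suppression theorem}~\cite[Section~5.2]{MPS}, bounds the privacy
parameters of $\M\circ\Su$ by ratios of output probabilities of $\Su$. Their
\emph{outlier-score suppression theorem}~\cite[Section~5.3]{MPS} turns these
ratios into an explicit formula when each record is deleted according to its
average distance to the database.

The original proof of the suppression theorem is elementary, but it takes one
chain of manipulations for each direction of the DP inequality, and two further
chains for the general version. The proof of the outlier bound is far heavier.
It establishes convexity through a Hessian, enumerates the vertices of a
polytope, reduces a second polytope to its edges and diagonal, and finally
maximizes a function of five variables numerically. That last step is carried
out on a finite grid of parameters and up to an error of $2\cdot10^{-7}$; off
the grid, the bound is left as a conjecture. We know of no other proof of either
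theorem.

We reprove both, without using any result of~\cite{MPS}. Our contributions are
the following:
\begin{itemize}
  \item We replace the four chains behind the suppression theorem and its
  general version by one inequality (Lemma~\ref{lem:edit}). The constants in the
  theorem are the costs of two edits of a sample: deleting the extra record, and
  inserting it at random.
  \item We replace the whole optimization behind the outlier bound by one
  observation (Lemma~\ref{lem:shift}): the score of a new record limits how far
  it moves all other scores.
  \item As a by-product, the outlier bound holds without error for all
  parameters, with a constant that is never larger, and sometimes smaller, than
  the published one.
\end{itemize}

\section{Preliminaries and Background}

\subsection{Differential Privacy}

We fix a class $\D$ of finite databases over a universe $\X$, closed under
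taking subsets. Repeated records count as distinct members of a database. Two
databases are \emph{neighboring} if they have the form $D$ and
$D_{+y}:=D\uplus\{y\}$, in either order; this is the setting of unbounded DP.
For $\eps,\delta\ge0$, a mechanism $\M$ on $\D$ is \emph{$(\eps,\delta)$-DP} if
\[
  \Prob\{\M(D_1)\in A\}\le\e^{\eps}\Prob\{\M(D_2)\in A\}+\delta
\]
for all neighboring $D_1,D_2\in\D$ and all measurable $A$.

Any $B,C\in\D$ are joined in $\D$, through $B\cap C$, by $k=|B\Delta C|$
neighboring steps. Applying the definition at each step gives the standard
\emph{group-privacy} inequality
\begin{equation}\label{eq:group}
  \Prob\{\M(B)\in A\}\le\e^{\eps k}\Prob\{\M(C)\in A\}+\delta\,\sigma(k),
  \qquad \sigma(k):=\sum_{j=0}^{k-1}\e^{\eps j}.
\end{equation}

\subsection{Sampling and Suppression in DP}

A suppression algorithm $\Su$ maps each $D\in\D$ to a random subset
$\Su(D)\subseteq D$. The classical example is Poisson sampling, which keeps each
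record independently with a fixed probability $p$. Li et~al.~\cite{LQS} show
that it turns $(\eps,\delta)$-DP into $(\ln(1+p(\e^\eps-1)),p\delta)$-DP, and
their argument is the model for the proof in~\cite{MPS}. Bun et~al.~\cite{BDGMS}
show that data-dependent sampling designs can instead weaken privacy.

Balle et~al.~\cite{BBG} analyze sampling by combining couplings with group
privacy, and Schuchardt et~al.~\cite{SSKG} develop this approach through optimal
transport. Lemma~\ref{lem:edit} is an elementary variant of their idea, in which
the second marginal of the coupling need only be dominated after reweighting.
Tsfadia et~al.~\cite{TCKMS} filter outliers at random and derive privacy from
the stability of the retention probabilities. Lemma~\ref{lem:shift} is a
stability statement in the same spirit.

\textbf{What we take from the original paper.} The definitions and the theorem
statements are due to Miranda-Pascual et~al.~\cite{MPS}, apart from the
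strengthening in Theorem~\ref{th:outlier}. Our insertion probabilities
$\theta_C$ appear there as algebraic weights. For the outlier bound, the opening
factorization, the computation of $\delta^\Su$, and the update formula for the
scores also come from~\cite{MPS}, where the triangle inequality is used to bound
the scores from above. We repeat these short steps in full.

\section{The Effect of Suppression on Privacy}

In this section, we state the two theorems, each with the lemma that drives its
proof. Throughout, $\M$ is an $(\eps,\delta)$-DP mechanism on $\D$ whose
randomness is independent of everything else.
\textbf{Appendix~\ref{sec:proofs} contains the complete proofs.}

\subsection{Probabilistic Suppression}\label{sec:prob}

To compare $\M$ on two random databases $X$ and $Z$, we edit $X$ and pay a
factor $\e^\eps$ for every record changed. It suffices that the resulting
weighted distribution lies below a multiple of the distribution of $Z$.

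\begin{lemma}[Editing a sample]\label{lem:edit}
Let $X,Y,Z$ be random databases taking finitely many values in $\D$, with $X$
and $Y$ jointly distributed, and let $k=|X\Delta Y|$. Call
$\E[\e^{\eps k}\mathbf 1\{Y=C\}]$ the \emph{load} on $C$. If the load on every
$C$ is at most $\lambda\Prob\{Z=C\}$, then for all measurable $A$,
\[
  \Prob\{\M(X)\in A\}\le\lambda\Prob\{\M(Z)\in A\}+\delta\E[\sigma(k)].
\]
\end{lemma}

For neighboring databases $D$ and $D'=D_{+y}$ and for $C\subseteq D$, we write
\[
  \pi_C=\Prob\{\Su(D)=C\},\qquad
  \alpha_C=\Prob\{\Su(D')=C\},\qquad
  \beta_C=\Prob\{\Su(D')=C_{+y}\},
\]
and, whenever $\alpha_C+\beta_C>0$,
\[
  \theta_C=\frac{\e^{-\eps}\beta_C}{\alpha_C+\e^{-\eps}\beta_C}\in[0,1].
\]
The \emph{support condition} asks that $\pi_C>0\iff\alpha_C+\beta_C>0$ for all
such $D$, $D'$, and $C$.

\begin{theorem}[Suppression theorem~\cite{MPS}]\label{th:main}
If $\Su$ satisfies the support condition, then $\M\circ\Su$ is
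$(\eps^\Su,\delta^\Su)$-DP. Here $\eps^\Su$ and $\delta^\Su$ are the suprema,
over all ordered pairs of neighboring databases, of the quantities defined for
$D'=D_{+y}$ by
\begin{align*}
  \e^{\eps^\Su_{D,D'}}&=\max_{C:\,\pi_C>0}\frac{\pi_C}{\alpha_C+\e^{-\eps}\beta_C},
  &\delta^\Su_{D,D'}&=\delta\sum_{C:\,\pi_C>0}\pi_C\theta_C,\\
  \e^{\eps^\Su_{D',D}}&=\max_{C:\,\pi_C>0}\frac{\alpha_C+\e^{\eps}\beta_C}{\pi_C},
  &\delta^\Su_{D',D}&=\delta\Prob\{y\in\Su(D')\}.
\end{align*}
\end{theorem}

The first row is the cost of inserting $y$ with probability $\theta_C$, and the
second is the cost of deleting $y$. One additional edit removes the support
condition (Theorem~\ref{th:general}).

\subsection{Distance-Based Probabilistic Suppression}\label{sec:dist}

Let $d\colon\X\times\X\to[0,1]$ be a distance and let $0<m\le M<1$. The
\emph{outlier score} of $x\in D$ is
\[
  \out_D(x)=\frac1{|D|}\sum_{v\in D}T(x,v)\in[m,M],
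  \qquad\text{where } T(x,v)=m+(M-m)\,d(x,v).
\]
\emph{Outlier-score suppression} deletes each $x\in D$ independently with
probability $\out_D(x)$.

A new record $y$ changes all of these probabilities at once. However, the
changes are controlled by one number, the score of $y$ itself.

\begin{lemma}[Score shifts]\label{lem:shift}
Let $D'=D_{+y}$ with $N=|D|\ge1$. Put $t=\out_{D'}(y)-m$, and
$\eta_x=N(\out_{D'}(x)-\out_D(x))$ for $x\in D$. Then
\[
  \eta_x=T(x,y)-\out_{D'}(x)\qquad\text{and}\qquad|\eta_x|\le t.
\]
\end{lemma}

The same number $t$ determines the amplification that $y$ receives from its own
deletion. Both competing effects are thus expressed through a single variable,
and the database size drops out.

\begin{theorem}[Outlier-score suppression]\label{th:outlier}
For all $\eps,\delta\ge0$ and $0<m\le M<1$, outlier-score suppression $\Su$
makes $\M\circ\Su$ an $(\eps^\Su,\delta(1-m))$-DP mechanism, with
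\[
  \eps^\Su=\max_{p\in[0,1]}\max\{l_1(p),l_2(p),l_3\}.
\]
Here, writing $u_p=pM+(1-p)m$ and $c_p=\frac{M+m-pM}{2-p}$,
\begin{align*}
  l_1(p)&=\ln\bigl(\e^\eps-(\e^\eps-1)u_p\bigr)
     +p\frac Mm+(1-p)\frac{1-m}{1-u_p}-1,\\
  l_2(p)&=\ln\bigl(\e^\eps-(\e^\eps-1)(pM+(1-p)c_p)\bigr)
     +p\frac Mm+(1-p)\frac{1-c_p}{1-M}-1,\\
  l_3&=-\ln\bigl(\e^{-\eps}+(1-\e^{-\eps})M\bigr)+1-\frac{1-M}{1-m}.
\end{align*}
In fact, $\eps^\Su$ can be replaced by $\max\{\Lambda,l_3\}$, where $w=M-m$ and
\[
  \Lambda:=\max_{w/2\le t\le w}
  \Bigl[\ln\bigl(\e^\eps-(\e^\eps-1)(m+t)\bigr)+\frac{2t-w}{m}+\frac{w-t}{1-M}\Bigr]
  \le\max_{p\in[0,1]}l_2(p).
\]
\end{theorem}

The first assertion is the theorem of~\cite{MPS} without its error term and
without its restriction to a grid. The second shows that $l_1$ is not needed,
and it can be strictly stronger. For example, if $\eps=\ln2$, $m=0.2$, and
$M=0.9$, then $\max\{\Lambda,l_3\}=3.5+\ln1.45<3.88$, whereas
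$l_2(\frac12)=\frac{49}{12}+\ln\frac43>4.37$.

\section{Conclusion}

The privacy bounds for suppression rest on two elementary facts. Group privacy
can be averaged over a random edit of the sample, and the average distance to a
database is a $1$-Lipschitz function. The first fact yields the suppression
theorem in all its forms. The second reduces the outlier bound to calculus in
one variable and settles the conjectured extension to all parameters. All of
these results are upper bounds, and we make no claim that they give the tight
privacy parameters of $\M\circ\Su$.

\begin{thebibliography}{9}

\bibitem{BBG}
B.~Balle, G.~Barthe, and M.~Gaboardi.
Privacy amplification by subsampling: Tight analyses via couplings and
divergences. In \emph{NeurIPS}, 2018. arXiv:1807.01647.

\bibitem{BDGMS}
M.~Bun, J.~Drechsler, M.~Gaboardi, A.~McMillan, and J.~Sarathy.
Controlling privacy loss in sampling schemes: An analysis of stratified and
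cluster sampling. arXiv:2007.12674.

\bibitem{DMNS}
C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith.
Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.

\bibitem{DR}
C.~Dwork and A.~Roth.
The algorithmic foundations of differential privacy.
\emph{Foundations and Trends in Theoretical Computer Science},
9(3--4):211--407, 2014.

\bibitem{LQS}
N.~Li, W.~Qardaji, and D.~Su.
On sampling, anonymization, and differential privacy: Or, $k$-anonymization
meets differential privacy. In \emph{ASIACCS}, 2012. arXiv:1101.2604.

\bibitem{MPS}
\`A.~Miranda-Pascual, J.~Parra-Arnau, and T.~Strufe.
The adverse effects of omitting records in differential privacy: How sampling
and suppression degrade the privacy--utility tradeoff.
In \emph{USENIX Security}, 2026. Long version: arXiv:2601.05180.

\bibitem{SSKG}
J.~Schuchardt, M.~Stoian, A.~Kosmala, and S.~G\"unnemann.
Unified mechanism-specific amplification by subsampling and group privacy
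amplification. arXiv:2403.04867, 2024.

\bibitem{TCKMS}
E.~Tsfadia, E.~Cohen, H.~Kaplan, Y.~Mansour, and U.~Stemmer.
FriendlyCore: Practical differentially private aggregation.
In \emph{ICML}, 2022. arXiv:2110.10132.

\end{thebibliography}

\appendix

\section{Proofs and an Additional Theorem}\label{sec:proofs}

\subsection{Proofs of Section~\ref{sec:prob}: Probabilistic Suppression}

\begin{proof}[Proof of Lemma~\ref{lem:edit}]
Let $f(C)=\Prob\{\M(C)\in A\}\ge0$. By~\eqref{eq:group} and then the bound on
the loads,
\[
  \E[f(X)]\le\E[\e^{\eps k}f(Y)]+\delta\E[\sigma(k)]
          \le\lambda\E[f(Z)]+\delta\E[\sigma(k)].\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Fix $D'=D_{+y}$. We apply Lemma~\ref{lem:edit} to two edits. Each changes at
most one record, so $\E[\sigma(k)]=\Prob\{X\ne Y\}$.

\emph{Deleting $y$.} Take $X=\Su(D')$, $Y=X\setminus\{y\}$, and $Z=\Su(D)$. The
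load on $C\subseteq D$ is
$\alpha_C+\e^\eps\beta_C\le\e^{\eps^\Su_{D',D}}\pi_C$, where both sides vanish
if $\pi_C=0$. Moreover, $\Prob\{X\ne Y\}=\Prob\{y\in\Su(D')\}$.

\emph{Inserting $y$.} Take $X=\Su(D)$ and $Z=\Su(D')$. Given $X=C$, let
$Y=C_{+y}$ with probability $\theta_C$, and $Y=C$ otherwise. For $\pi_C>0$, the
loads on $C$ and $C_{+y}$ are
\begin{equation}\label{eq:loads}
  \pi_C\,\bigl(1-\theta_C,\ \e^\eps\theta_C\bigr)
  =\frac{\pi_C}{\alpha_C+\e^{-\eps}\beta_C}\,\bigl(\alpha_C,\ \beta_C\bigr),
\end{equation}
and all other loads vanish. So we may take $\lambda=\e^{\eps^\Su_{D,D'}}$, and
$\Prob\{X\ne Y\}=\sum_{C:\,\pi_C>0}\pi_C\theta_C$.

The lemma now gives the DP inequalities for $(D',D)$ and for $(D,D')$ with the
stated constants.
\end{proof}

The general version in~\cite{MPS} allows any suppression algorithm. For each
pair $D'=D_{+y}$, let $U=\{C\subseteq D:\pi_C>0\}$ and
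$V=\{C\subseteq D:\alpha_C+\beta_C>0\}$, and choose any maps $g\colon U\to V$
and $h\colon V\to U$ (called \emph{assignations} there).

\begin{theorem}[Suppression theorem, general form~\cite{MPS}]\label{th:general}
For every $\Su$, the conclusion of Theorem~\ref{th:main} holds with the
following constants, where
$W_C=\sum_{B\in g^{-1}(C)}\e^{\eps|B\Delta C|}\pi_B$:
\begin{align*}
  \e^{\eps^\Su_{D,D'}}&=\max_{C\in V}\frac{W_C}{\alpha_C+\e^{-\eps}\beta_C},\\
  \delta^\Su_{D,D'}&=\delta\sum_{C\in V}\theta_CW_C
      +\delta\sum_{B\in U}\pi_B\,\sigma(|B\Delta g(B)|),\\
  \e^{\eps^\Su_{D',D}}&=\max_{C\in U}\frac1{\pi_C}
      \sum_{B\in h^{-1}(C)}\e^{\eps|B\Delta C|}(\alpha_B+\e^\eps\beta_B),\\
  \delta^\Su_{D',D}&=\delta\sum_{B\in V}
      \bigl(\alpha_B\,\sigma(|B\Delta h(B)|)+\beta_B\,\sigma(|B\Delta h(B)|+1)\bigr).
\end{align*}
\end{theorem}

\begin{proof}
For $X=\Su(D)$, pass to $C=g(X)$ and then insert $y$ with probability
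$\theta_C$. The loads are those in~\eqref{eq:loads} with $W_C$ in place of
$\pi_C$, and $\sigma(j+1)=\sigma(j)+\e^{\eps j}$ gives
$\delta\E[\sigma(k)]=\delta^\Su_{D,D'}$. For $X=\Su(D')$, take
$Y=h(X\setminus\{y\})$. The load on $C\in U$ is the sum in the third formula,
and $\delta\E[\sigma(k)]$ is the fourth formula. In both cases,
Lemma~\ref{lem:edit} concludes.
\end{proof}

\subsection{Proofs of Section~\ref{sec:dist}: Distance-Based Probabilistic Suppression}

\begin{proof}[Proof of Lemma~\ref{lem:shift}]
The identity rearranges $(N+1)\out_{D'}(x)=N\out_D(x)+T(x,y)$. By the reverse
triangle inequality,
\[
  |\eta_x|=\frac{M-m}{N+1}\,\Bigl|\sum_{v\in D'}\bigl(d(x,y)-d(x,v)\bigr)\Bigr|
  \le\frac{M-m}{N+1}\sum_{v\in D'}d(y,v)=t.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:outlier}]
Let $w=M-m$ and $b=1-M$. For $t\in[0,w]$ and $s=m+t$, define
\[
  F(t)=\ln\bigl(s+\e^{\eps}(1-s)\bigr),\qquad
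  G(t)=-\ln\bigl(s+\e^{-\eps}(1-s)\bigr),\qquad
  \Phi(t,q)=F(t)+\frac{t-q}{m}+\frac qb.
\]
Thus $\Lambda=\max_{w/2\le t\le w}\Phi(t,w-t)$ and $l_3=G(w)+\frac{w}{b+w}$. The
function $G$ is convex. Also $G\le F$, because $\e^\eps+\e^{-\eps}\ge2$ gives
$\e^{F(t)-G(t)}\ge(s+(1-s))^2=1$. Finally,
\[
  -F'(t)=\frac{\e^\eps-1}{1+(\e^\eps-1)(1-s)}\le\frac1{1-s}\le\frac1b,
\]
so $\Phi$ does not decrease when $t$ and $q$ grow by the same amount. Letting
them grow until $t+q=w$ shows that
\begin{equation}\label{eq:triangle}
  \Phi(t,q)\le\Lambda\qquad\text{whenever }0\le q\le\min\{t,w-t\}.
\end{equation}

\textbf{Factorization.} Fix $D'=D_{+y}$, and let $N=|D|$ and
$s=m+t=\out_{D'}(y)$. For $x\in D$, write $z_x=\out_D(x)$ and
$z'_x=\out_{D'}(x)$. For $C\subseteq D$, we have $\alpha_C=s\rho_C$ and
$\beta_C=(1-s)\rho_C$, where
\[
  \rho_C:=\prod_{x\in C}(1-z'_x)\prod_{x\in D\setminus C}z'_x,
  \qquad\text{while}\qquad
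  \pi_C=\prod_{x\in C}(1-z_x)\prod_{x\in D\setminus C}z_x.
\]
All of these are positive, so Theorem~\ref{th:main} applies. Both of its
$\delta$-terms are at most $\delta(1-s)\le\delta(1-m)$, since
$\Prob\{y\in\Su(D')\}=1-s$ and $\theta_C=\frac{1-s}{\e^\eps s+1-s}\le1-s$. Its
$\eps$-terms are
\[
  \eps^\Su_{D',D}=F(t)+\max_{C\subseteq D}\ln\frac{\rho_C}{\pi_C}
  \qquad\text{and}\qquad
  \eps^\Su_{D,D'}=G(t)+\max_{C\subseteq D}\ln\frac{\pi_C}{\rho_C}.
\]
If $N=0$, then $t=0$ and both are at most $\Phi(0,0)\le\Lambda$. We now assume
$N\ge1$ and use Lemma~\ref{lem:shift} together with $\ln(1+u)\le u$.

\textbf{Bounding $\eps^\Su_{D',D}$.} Write $\eta_x^\pm=\max\{\pm\eta_x,0\}$. The
factor of $x$ in $\rho_C/\pi_C$ is
\[
  1+\frac{\eta_x}{Nz_x}\qquad\text{or}\qquad1-\frac{\eta_x}{N(1-z_x)},
\]
so its logarithm is at most $\frac1N(\eta_x^+/m+\eta_x^-/b)$. Let $q$ be the
average of $\eta_x^-$ over $D$. Since $|\eta_x|\le t$, we have $q\le t$, and the
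average of $\eta_x^+$ is at most $t-q$. Furthermore, $\eta_x^-\le M-T(x,y)$, and
the average of $T(x,y)$ over $D$ is $m+\frac{N+1}{N}t\ge m+t$; hence $q\le w-t$.
Summing over $x$ and using~\eqref{eq:triangle}, we obtain
\[
  \eps^\Su_{D',D}\le\Phi(t,q)\le\Lambda.
\]

\textbf{Bounding $\eps^\Su_{D,D'}$.} The factor of $x$ in $\pi_C/\rho_C$ is
\[
  1-\frac{\eta_x}{Nz'_x}\qquad\text{or}\qquad1+\frac{\eta_x}{N(1-z'_x)}.
\]
The first is at most $1+\frac{t}{Nm}$. The second exceeds $1$ only if
$\eta_x>0$. In that case $1-z'_x=1-T(x,y)+\eta_x\ge b+\eta_x$, and
$\frac{\eta_x}{b+\eta_x}\le\frac t{b+t}$. Therefore,
\[
  \eps^\Su_{D,D'}\le G(t)+\max\Bigl\{\frac tm,\ \frac t{b+t}\Bigr\}.
\]
By $G\le F$ and~\eqref{eq:triangle}, we have
$G(t)+\frac tm\le\Phi(t,0)\le\Lambda$, and also
$G(t)+\frac t{b+t}\le\Phi(t,t)\le\Lambda$ if $t\le w/2$. For $t\ge w/2$, we
bound the concave function $\frac t{b+t}$ by its tangent at $w$:
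\[
  G(t)+\frac t{b+t}\le H(t):=G(t)+\frac{w^2+bt}{(b+w)^2}.
\]
As $H$ is convex, its maximum on $[w/2,w]$ is attained at an endpoint. There,
$H(w)=l_3$ and
\[
  H(\tfrac w2)=G(\tfrac w2)+\frac w{2b}\cdot\frac{b^2+2bw}{(b+w)^2}
  \le\Phi(\tfrac w2,\tfrac w2)\le\Lambda.
\]
This proves that $\M\circ\Su$ is $(\max\{\Lambda,l_3\},\delta(1-m))$-DP.

\textbf{Comparison with $l_2$.} Every $t\in[w/2,w]$ equals $\frac w{2-p}$ for
some $p\in[0,1]$. Then $w-t=(1-p)t$ and $c_p=M-t$, so $pM+(1-p)c_p=m+t$. Since
$pw\ge pt=2t-w$,
\[
  l_2(p)=F(t)+\frac{pw}{m}+\frac{w-t}{b}\ge\Phi(t,w-t).
\]
Hence $\Lambda\le\max_{p\in[0,1]}l_2(p)$, and so
$\max\{\Lambda,l_3\}\le\eps^\Su$.
\end{proof}

\end{document}
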